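\documentclass{amsart}
\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{crl}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Tgm}{T_{\mathrm{gm}}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\adj}{adj}

\title[No Finite Basis for Nonnegative Polynomials]{No Finite Family of Inequalities Generates the Nonnegative Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sums of squares, circuit polynomials and mean polynomials all certify
nonnegativity by substituting polynomials into known inequalities. We show
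that no finite family of inequalities certifies every nonnegative polynomial
in $n\ge3$ variables in this way, even when sums, products and nested
substitutions of unbounded degree are allowed. This remains true after adding
every weighted mean inequality and every polynomial inequality in fewer than
$n$ variables, and it holds on every basic closed semialgebraic set with
nonempty interior. The result is sharp: there is a single nonnegative quartic
whose substitution instances in two variables are exactly the nonnegative
polynomials. We also prove that every nonnegative polynomial is a nonnegative
quartic evaluated at monomials, and we determine all degrees and numbers of
variables for which a finite family of inequalities suffices.
\end{abstract}

\maketitle

\section{introduction}\label{sec:intro}

Suppose that a real polynomial $f$ in $n$ variables is to be proved
nonnegative without using denominators. The usual method is to start from a
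stock of known inequalities, substitute polynomials for their variables, and
combine the results. Three stocks are prominent:

\begin{itemize}
\item The inequality $Y^2\ge0$ gives the sums of squares (SOS). By
Hilbert~\cite{Hil}, they exhaust the nonnegative polynomials only for $n=1$.
\item The weighted AM--GM inequalities with monomial arguments give the sums
of nonnegative circuit polynomials (SONC)~\cite{IdW}. Hilbert's theorem
persists for the cone SOS$+$SONC; see Dressler, Kuhlmann and
Schick~\cite{DKS}.
\item The power mean inequalities with polynomial arguments give the mean
polynomials of Ghasemi and Kuhlmann~\cite{GK}, which reach beyond SOS$+$SONC.
\end{itemize}

The last step raises two questions. Do the mean inequalities, with polynomial
arguments and products of any depth, certify every nonnegative polynomial? If
not, can the stock be completed by finitely many further inequalities? We
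answer both, for a notion of derivation that also allows polynomials already
certified to be used as nonnegative arguments (Definition~\ref{dfn:T}).

We prove the following.

\begin{enumerate}
\item Let $n\ge3$. Any finite family of inequalities, together with all mean
inequalities and all inequalities in fewer than $n$ variables, fails to
derive some nonnegative polynomial in $n$ variables
(Theorem~\ref{thm:main}). The same holds in the presence of constraints and of
a prescribed denominator (Corollary~\ref{crl:constraints}). For $n=3$ the
examples are explicit and have integer coefficients.

\item Whatever finite family replaces $Y^2\ge0$ in Hilbert's 17th problem for
three variables, the degree of the denominator must grow at least linearly
with $\deg f$ (Theorem~\ref{thm:denominators}).

\item For $n=2$ both questions have positive answers. One fixed nonnegative
quartic yields every nonnegative polynomial by a single substitution
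(Theorem~\ref{thm:plane}), and the mean inequalities are complete as well
(Proposition~\ref{prop:plane-means}).

\item Although (1) shows that the number of variables in a complete stock
cannot be bounded, the degree can. Every nonnegative polynomial is a
nonnegative quartic evaluated at monomials (Theorem~\ref{thm:quartic}).

\item Allow $n$ and $d$ to be infinite. The nonnegative polynomials of degree
at most $2d$ in $n$ variables follow from finitely many inequalities if and
only if $n\le2$, or $d=1$, or both $n$ and $d$ are finite
(Theorem~\ref{thm:classification}).
\end{enumerate}

The earlier obstructions known to us concern particular certificates. For sums
of squares, Scheiderer~\cite{Sch00} showed that a finitely generated
preordering misses some nonnegative polynomial on any set of dimension at
least three, and Reznick~\cite{Rez} showed that no denominator serves for all
nonnegative forms. The closest work is that of Benoist~\cite{Ben}. He found a
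nonnegative polynomial that is not SOS in the local ring of the nonreal point
$(0,0,\sqrt{-1})$, because it lies in the symbolic square, but not in the
square, of the ideal of a real curve through that point. We take from him the
idea of working at a nonreal singularity of a real variety. His polynomial is
itself an instance of AM--GM, so non-membership in the square of an ideal
cannot serve as our obstruction. We use a bound on orders of vanishing
instead, and show that it survives substitution into arbitrary inequalities of
bounded size and into all mean inequalities.

Section~\ref{sec:prelim} defines derivations. Section~\ref{sec:family}
constructs the examples, and Section~\ref{sec:beyond} proves that they cannot
be derived. The positive results occupy Section~\ref{sec:universal}.
Section~\ref{sec:appl} contains the classification and the consequences for
constrained problems and for forms.

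\section{preliminaries on derivations}\label{sec:prelim}

Write $A=\reals[X_1,\dots,X_n]$. For a finite, possibly empty, tuple
$\mathbf g=(g_1,\dots,g_s)$ of nonzero elements of $A$, let
$S=\{x\in\reals^n\mid g_1(x)\ge0,\dots,g_s(x)\ge0\}$.

\begin{dfn}\label{dfn:ineq}
An \emph{inequality in $k\ge1$ variables} is a pair $(U,E)$, where
$U\in\reals[Y_1,\dots,Y_k]$ and $E\subseteq\{1,\dots,k\}$, such that
$U(y)\ge0$ for all $y\in\reals^k$ with $y_j\ge0$ for $j\in E$. Its degree is
$\deg U$.
\end{dfn}

\begin{dfn}\label{dfn:T}
Let $\cU$ be a family of inequalities. Then $T(\cU;\mathbf g)$ is the smallest
set $T\subseteq A$ that contains all squares and all $g_j$, and is closed under
sums, products and the rule
\begin{itemize}
\item[(S)] if $(U,E)\in\cU$, $L\in A^k$ and $L_j\in T$ for all $j\in E$, then
$U(L)\in T$.
\end{itemize}
The set $\Tgm(\cU;\mathbf g)$ is defined in the same way with the additional rule
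\begin{itemize}
\item[(GM)] if $a_1,\dots,a_m\in T$, the real numbers $\lambda_i>0$ have sum
$1$, and $h\in A$ satisfies $|h|=\prod a_i^{\lambda_i}$ on $S$, then
$\sum\lambda_ia_i-h\in T$.
\end{itemize}
We omit $\mathbf g$ when it is empty. A class of nonnegative polynomials has a
\emph{finite basis} if there is a finite $\cU$ such that each member lies in
$T(\cU)$, formed in the polynomial ring of that member.
\end{dfn}

All elements of these sets are nonnegative on $S$. By induction on
derivations, every $\reals$-algebra homomorphism of polynomial rings maps
$T(\cU)$ into $T(\cU)$ and $\Tgm(\cU)$ into $\Tgm(\cU)$. We refer to this as
\emph{stability under substitution}.

The hypotheses in Definition~\ref{dfn:ineq} are sign conditions on variables.
This is what keeps derivations free of denominators: a rule passing from
$(1+Y_2^2)Y_1\ge0$ to $Y_1\ge0$ would be a division.

Rule (GM) covers the mean forms of~\cite{GK}. For integers $q>p\ge1$ and
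$c=\operatorname{lcm}(q,p)$ these are
\[
M_{q,p}(L,\lambda)=\Bigl(\sum\lambda_iL_i^q\Bigr)^{c/q}
-\Bigl(\sum\lambda_iL_i^p\Bigr)^{c/p}.
\]
For $p=0$ one has $M_{q,0}(L,\lambda)=\sum\lambda_iL_i^q-h$, where $h$ is a
polynomial geometric mean of the $L_i^q$ as in (GM).

\begin{prop}\label{prop:means}
If all $L_i^q$ lie in $\Tgm(\cU;\mathbf g)$, for instance if $q$ is even, then
so does $M_{q,p}(L,\lambda)$.
\end{prop}

\begin{proof}
For $p=0$ this is (GM). Otherwise put $a=c/q$ and $b=c/p$, so that $a<b$. For a
tuple of indices $(i_1,\dots,i_b)$ let
$v_j=(L_{i_j}\cdots L_{i_{j+a-1}})^{\gcd(q,p)}$, with subscripts read modulo
$b$. Expanding both sides gives
\[
M_{q,p}(L,\lambda)=\sum_{i_1,\dots,i_b}\lambda_{i_1}\cdots\lambda_{i_b}
\Bigl(\frac{v_1^b+\dots+v_b^b}{b}-v_1\cdots v_b\Bigr).
\]
Each $v_j^b$ is a product of some of the $L_i^q$, so (GM) applies to each bracket.
\end{proof}

The cyclic averaging in this proof is borrowed from Frenkel and
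Horv\'ath~\cite{FH}.

\begin{rem}\label{rem:literal}
Some hypothesis on the arguments is needed. Taken literally,
\cite[Definition~6.1]{GK} admits any mean form that happens to be nonnegative.
Since $M_{3,1}((f+1,f-1),(\frac12,\frac12))=3f$, every nonnegative $f$ would
then be a generator, with its nonnegativity assumed. We therefore consider
only mean forms whose nonnegativity follows from the mean inequality, as in
Proposition~\ref{prop:means}.
\end{rem}

A continuous semialgebraic function on a closed semialgebraic subset of
$\reals^n$ is bounded in absolute value by some $C(1+|x|^2)^m$
\cite[Proposition~2.6.2]{BCR}. We call this \emph{polynomial growth}. We also
need an effective form of the \L ojasiewicz gradient inequality.

\begin{thm}[D'Acunto--Kurdyka~\cite{DK}]\label{thm:DK}
Let $\varphi$ be a real polynomial on $\reals^m$ of degree at most $D$, where
$D\ge2$, and let $\varphi(y_0)=0$ and $\nabla\varphi(y_0)=0$. Put
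$R=D(3D-3)^{m-1}$. Then $|\nabla\varphi|\ge c\,|\varphi|^{1-1/R}$ near $y_0$,
for some $c>0$.
\end{thm}

We shall apply it on $\complex^k=\reals^{2k}$, and so we set
\[
\rho(k,D)=D(3D-3)^{2k-1}\qquad(k\ge1,\ D\ge2).
\]

\section{a family of determinantal polynomials}\label{sec:family}

In this section and the next, $n\ge3$ and $N\ge\max\{n,7\}$ are fixed.

\subsection{Construction}

Put $\xi_j=X_j$ for $j\ne3$, and
\[
\xi_3=\binom n3\,(1+X_3^2+\dots+X_n^2),\qquad
\phi(t)=\sum_{j=1}^n\xi_jt^{j-1},\qquad
\chi(t)=t^N-t-X_3.
\]
Let $Q\in A^{N\times N}$ be the matrix of multiplication by $\phi$ on
$A[t]/(\chi)$ in the basis $1,t,\dots,t^{N-1}$. At a point $x\in\complex^n$,
the cokernel of $Q(x)$ is $\complex[t]/(\phi,\chi)$. Hence the corank of $Q(x)$
is the degree of $\gcd(\phi,\chi)$ at $x$.

\begin{lemma}\label{lem:corank}
For every $x\in\reals^n$, the corank of $Q(x)$ is at most $2$.
\end{lemma}

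\begin{proof}
Suppose that $(t-\tau_1)(t-\tau_2)(t-\tau_3)$ divides both $\phi$ and $\chi$
at $x$. Then the second divided difference of $\phi$ at these nodes vanishes:
\[
\xi_3(x)+\sum_{j=4}^nx_jH_{j-3}(\tau_1,\tau_2,\tau_3)=0.
\]
Here $H_{j-3}$ is the sum of the $\binom{j-1}2$ monomials of degree $j-3$.
Every root $\tau$ of $\chi$ satisfies $|\tau|^{N-1}\le1+|x_3|$, so each of
these monomials has modulus at most $1+|x_3|$. Now
\[
(1+|x_3|)\,|x_j|\le1+x_3^2+x_j^2,\qquad
\sum_{j=4}^n\binom{j-1}2=\binom n3-1.
\]
Thus the sum over $j$ has modulus less than $\xi_3(x)$, a contradiction.
\end{proof}

Let $\|\adj Q\|^2\in A$ be the sum of the squares of the minors of $Q$ of size
$N-1$.

\begin{prop}\label{prop:f}
There is $W\in A$ such that
\begin{equation}\label{eq:f}
f_{n,N}=\det Q+W\,\|\adj Q\|^2
\end{equation}
is nonnegative on $\reals^n$. For $n=3$ one can take $W=1$, and then
$f_{3,N}$ has integer coefficients and degree at most $4N$.
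\end{prop}

\begin{proof}
Let $s_1\le\dots\le s_N$ be the singular values of $Q(x)$. The largest
singular value of the adjugate is $s_2\cdots s_N$, so
\[
\|\adj Q(x)\|^2\ge(s_2\cdots s_N)^2\ge|\det Q(x)|\,s_3\cdots s_N.
\]
The function $s_3\cdots s_N$ is continuous and semialgebraic, and it is
positive by Lemma~\ref{lem:corank}. Polynomial growth gives
$W\ge(s_3\cdots s_N)^{-1}$, as required.

Let $n=3$. The first $N-2$ columns and the last $N-2$ rows of $Q$ form a
triangular matrix with diagonal entries $1+X_3^2$. Every minor of size $N-2$
is at most $s_3\cdots s_N$, so $s_3\cdots s_N\ge1$. The entries of $Q$ have
degree at most $2$ in the first $N-2$ columns and at most $3$ in the last two.
This gives the degree bound.
\end{proof}

We fix such a $W$, with $W=1$ if $n=3$.

\subsection{An irreducible set of zeros}

Consider the curve
\[
\Gamma=\{(\sigma,\tau)\in\complex^2\mid
\sigma^{N-1}+\sigma^{N-2}\tau+\dots+\tau^{N-1}=1\}.
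\]
The binary form on the left has distinct linear factors. The projective
closure of $\Gamma$ is therefore smooth, and hence irreducible. Note that
$(1,0)\in\Gamma$.

Define $\psi\colon\Gamma\times\complex^{n-3}\to\complex^n$ by
$\psi(\sigma,\tau,x_4,\dots,x_n)=(x_1,\dots,x_n)$, where $x_3=\sigma^N-\sigma$
and $-(x_1+x_2t)$ is the remainder of $\sum_{j\ge3}\xi_j(x)t^{j-1}$ modulo
$(t-\sigma)(t-\tau)$. This is a polynomial map with real coefficients. At the
image point, $(t-\sigma)(t-\tau)$ divides both $\phi$ and $\chi$. Put
\[
J=\{F\in\complex[X]\mid F\circ\psi=0\},\qquad
Z=\psi\bigl(\Gamma(\reals)\times\reals^{n-3}\bigr).
\]
The ideal $J$ is prime. A nonempty open set of real points of a smooth
irreducible variety defined over $\reals$ is Zariski dense. Therefore, if
$\Omega\subseteq\reals^n$ is open and meets $Z$, then
\begin{equation}\label{eq:dense}
F\in J\iff F=0\text{ on }Z\cap\Omega.
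\end{equation}

\subsection{A nonreal singular point}

Let $\omega=(0,0,\sqrt{-1},0,\dots,0)$. For nonzero $F\in\complex[X]$, let
$\ini F$ be the lowest nonzero homogeneous part of $F(\omega+X)$, and let
$\ord F$ be its degree. We put $\ord0=\infty$.

The $\xi_j$ vanish at $\omega$ and have independent differentials there. The
polynomial $t^N-t-\sqrt{-1}$ has simple roots, since a multiple root would
satisfy both $|t|^{N-1}=1/N$ and $|t|=N/(N-1)$. So the roots
$\tau_1,\dots,\tau_N$ of $\chi$ are distinct holomorphic functions near
$\omega$. The function $\phi_r=\phi(\tau_r)$ vanishes at $\omega$ and has
linear part
\[
\ell_r=\sum_{j=1}^n\tau_r(\omega)^{j-1}\,d\xi_j(\omega).
\]
By Vandermonde's determinant, any $n$ of the $\ell_r$ are linearly
independent. Put
\[
P=\ell_1\cdots\ell_N,\qquad\Lambda_{rs}=\{\ell_r=\ell_s=0\}\quad(r\ne s).
\]
The $\Lambda_{rs}$ form a star configuration, a standard source of extremal
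examples for symbolic powers; see~\cite{BH}.

\begin{lemma}\label{lem:star}
Let $\Omega\subseteq\reals^n$ be an open set meeting $Z$.
\begin{enumerate}
\item[(a)] A nonzero form vanishing on all $\Lambda_{rs}$ has degree at least $N-1$.
\item[(b)] If $0\ne F\in J$, then $\ini F$ vanishes on all $\Lambda_{rs}$.
Hence $\ord F\ge N-1$.
\item[(c)] $f_{n,N}\in J$ and $\ord f_{n,N}=N$.
\item[(d)] If $F\in A\cap J$ is nonnegative on $\Omega$ and $\ord F\le N$,
then $\ini F$ is a nonzero constant multiple of $P$.
\item[(e)] The directional derivative $\partial_vP$ is nonzero for every
$0\ne v\in\complex^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On the hyperplane $\ell_r=0$, the form is divisible by the $N-1$ pairwise
non-proportional forms $\ell_s$, $s\ne r$. If its degree is less than $N-1$,
it vanishes on each such hyperplane. It is then divisible by $P$, which is
impossible.

(b) Let $x$ be near $\omega$ with $\phi_r(x)=\phi_s(x)=0$. Then
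$(\tau_r(x),\tau_s(x))\in\Gamma$ and
$x=\psi(\tau_r(x),\tau_s(x),x_4,\dots,x_n)$. So $F$ vanishes on the germ of the
manifold $\{\phi_r=\phi_s=0\}$, and $\ini F$ vanishes on its tangent space
$\Lambda_{rs}$.

(c) The corank of $Q$ is at least $2$ on the image of $\psi$. Hence $\det Q$
and all minors of size $N-1$ lie in $J$. By (b), the second term
of~\eqref{eq:f} has order at least $2N-2>N$. The first term equals
$\phi_1\cdots\phi_N$ near $\omega$, and has order $N$.

(d) The points of $Z\cap\Omega$ are local minima of $F$, so the partial
derivatives of $F$ lie in $J$ by~\eqref{eq:dense}. Each partial derivative of
$\ini F$ is either zero or the initial form of the corresponding derivative of
$F$. By (b), $\ini F$ vanishes to order at least two along every
$\Lambda_{rs}$. Its restriction to $\ell_r=0$ is thus divisible by
$\prod_{s\ne r}\ell_s^2$, of degree $2N-2>N$, and must be zero. So $P$ divides
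$\ini F$.

(e) The restriction of $\partial_vP$ to $\ell_r=0$ is
$\ell_r(v)\prod_{s\ne r}\ell_s$, and $\ell_r(v)\ne0$ for some~$r$.
\end{proof}

One more property of the configuration is needed for rule (GM).

\begin{lemma}\label{lem:fermat}
There are no linearly independent complex linear forms $\mu_1,\mu_2,\mu_3$ such
that $\mu_1^N=\mu_2^N=\mu_3^N$ on every $\Lambda_{rs}$.
\end{lemma}

\begin{proof}
Suppose there are. Restrict to a general three-dimensional subspace, and use
$(\mu_1:\mu_2:\mu_3)$ as coordinates on its projective plane. The $\ell_r$
define $N$ lines, no three of them concurrent. Each line contains $N-1\ge3$
distinct points at which $|\mu_1|=|\mu_2|=|\mu_3|$.

A line $c_1\mu_1+c_2\mu_2+c_3\mu_3=0$ with $c_1c_2c_3\ne0$ contains at most two
such points. Indeed, if we normalise $\mu_3=1$, then $c_1\mu_1$ lies on a circle
with centre $0$ and on a circle with centre $-c_3$, and $\mu_1$ determines
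$\mu_2$. Hence each of our lines passes through one of the three coordinate
points. As $N\ge7$, three of them are concurrent, a contradiction.
\end{proof}

\section{beyond every finite family of inequalities}\label{sec:beyond}

Fix an open set $\Omega\subseteq\reals^n$ meeting $Z$. For real $\nu>0$ let
\[
G_\nu=\{F\in A\mid F\ge0\text{ on }\Omega,\text{ and }
(F\notin J\text{ or }\ord F\ge\nu)\}.
\]
By Lemma~\ref{lem:star}(c), $f_{n,N}\notin G_{N+1}$. We show that derivations
do not leave $G_{N+1}$.

\subsection{Substitution into an inequality}

\begin{lemma}\label{lem:subst}
Let $(U,E)$ be an inequality in $k$ variables of degree at most $D$, where
$D\ge2$, and put $\rho=\rho(k,D)$. Let $L\in A^k$ with $L_j\in G_\nu$ for
$j\in E$, and suppose that $F=U(L)\notin G_\nu$. Then $m=\ord F$ satisfies
\begin{equation}\label{eq:order}
(N-1)\frac{\rho}{\rho-1}\le m<\nu.
\end{equation}
If moreover $m\le N$, then $k\ge n$.
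\end{lemma}

\begin{proof}
Since $F\ge0$ on $\Omega$, we have $F\in J$ and $m<\nu$.

\emph{Removing the boundary variables.} Let $E_0=\{j\in E\mid L_j\in J\}$. Let
$U_0$ be obtained from $U$ by setting $Y_j=0$ for $j\in E_0$, and put
$F_0=U_0(L)$. Then $F-F_0$ lies in the ideal generated by the $L_j$ with
$j\in E_0$. These lie in $J$ and have order at least $\nu$. Hence $F_0\in J$
and $\ini F_0=\ini F$.

Put $B_j=(\partial U_0/\partial Y_j)(L)$ and
$\Pi=\prod_{j\in E\setminus E_0}L_j$. Let $x\in Z\cap\Omega$ with
$\Pi(x)\ne0$. Then $U_0$ is nonnegative on a neighbourhood of $L(x)$ in
$\reals^k$ and vanishes at $L(x)$, so all $B_j(x)=0$. By~\eqref{eq:dense},
$\Pi B_j\in J$. Since $J$ is prime and no factor of $\Pi$ lies in $J$, we get
$B_j\in J$. Therefore
\begin{equation}\label{eq:B}
\ord B_j\ge N-1\qquad(1\le j\le k).
\end{equation}

\emph{The order.} Choose $v\in\complex^n$ with $(\ini F)(v)=1$. Put
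$y(t)=L(\omega+tv)\in\complex^k$ for small real $t\ge0$. The function
$\varphi=\operatorname{Re}U_0$ is a real polynomial of degree at most $D$ on
$\complex^k=\reals^{2k}$. By the Cauchy--Riemann equations,
$|\nabla\varphi|^2=\sum_j|\partial U_0/\partial Y_j|^2$. So~\eqref{eq:B} gives
\[
\varphi(y(t))=t^m+O(t^{m+1}),\qquad|\nabla\varphi(y(t))|=O(t^{N-1}).
\]
Theorem~\ref{thm:DK}, applied at $y(0)$, yields $N-1\le m(1-1/\rho)$. This
proves~\eqref{eq:order}.

\emph{The number of variables.} Suppose that $m\le N$ and $k<n$. By
Lemma~\ref{lem:star}(d), $\ini F_0=cP$ with $c\ne0$. Choose
$0\ne v\in\complex^n$ with $\partial_vL_j(\omega)=0$ for all $j$.
By~\eqref{eq:B},
\[
\partial_vF_0=\sum_jB_j\,\partial_vL_j
\]
has order at least $N$. Its homogeneous part of degree $N-1$ at $\omega$ is
$c\,\partial_vP$. This contradicts Lemma~\ref{lem:star}(e).
\end{proof}

\subsection{The mean inequalities}

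The mean inequalities have unbounded degree and unboundedly many variables, so
they require a separate argument.

\begin{lemma}\label{lem:gm}
Let $a_1,\dots,a_m\in G_{N+1}$, let $\lambda_i>0$ have sum $1$, and let $h\in A$
satisfy $|h|=\prod a_i^{\lambda_i}$ on $\Omega$. Then
$F=\sum\lambda_ia_i-h$ belongs to $G_{N+1}$.
\end{lemma}

\begin{proof}
By AM--GM, $F\ge0$ on $\Omega$. Suppose that $F\notin G_{N+1}$. Then $F\in J$,
and $\ini F$ is a nonzero multiple of $P$ by Lemma~\ref{lem:star}(d). In
particular $\ord F=N$. Equality holds in AM--GM on $Z\cap\Omega$, so
\begin{equation}\label{eq:equal}
a_i-h\in J\quad\text{for all }i.
\end{equation}
If $h=0$, all $a_i$ lie in $J$ and have order greater than $N$, which is
impossible. Thus $h$ and all $a_i$ are nonzero.

Logarithmic differentiation gives the identity $dh/h=\sum\lambda_i\,da_i/a_i$
of rational forms. The forms $d\pi/\pi$, for pairwise non-associate irreducible
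$\pi\in\complex[X]$, are linearly independent over $\complex$. So the
multiplicities satisfy $v_\pi(h)=\sum\lambda_iv_\pi(a_i)$. Consequently
\begin{equation}\label{eq:additive}
\ord h=\sum\lambda_i\ord a_i,\qquad
v_\pi(\ini h)=\sum\lambda_iv_\pi(\ini a_i)
\end{equation}
for every irreducible $\pi$.

If $h\in J$, then all $a_i\in J$ by~\eqref{eq:equal}. They then have order
greater than $N$, and so has $h$ by~\eqref{eq:additive}, contradicting
$\ord F=N$. Hence neither $h$ nor any $a_i$ lies in $J$.

Let $r_i$ be the product of the distinct irreducible factors of $a_i$ in
$\complex[X]$. It divides both $a_i$ and $h$, and it is not in the prime ideal
$J$. Therefore $(a_i-h)/r_i\in J$, and
\begin{equation}\label{eq:gain}
\ord(a_i-h)\ge N-1+\ord r_i.
\end{equation}
Put $\kappa=\ord h$. If $\kappa>0$, then $a_i(\omega)=h(\omega)=0$. In that
case $\ord r_i\ge1$ and $\ord(a_i-h)\ge N$ for all $i$.

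\emph{Case $\kappa<N$.} Restrict to a general complex line $\omega+tv$, on which
$h$ and $F$ have orders $\kappa$ and $N$. Put $e=N-1$ if $\kappa=0$, and
$e=N-\kappa$ otherwise. On the line, $\varepsilon_i=(a_i-h)/h$ is holomorphic
at $t=0$ and is $O(t^e)$. The function $\sum\lambda_i\log(1+\varepsilon_i)$
vanishes at $t=0$ and has zero derivative. Hence
\[
F=h\sum\lambda_i\varepsilon_i
=h\sum\lambda_i\bigl(\varepsilon_i-\log(1+\varepsilon_i)\bigr)
=O(t^{\kappa+2e}).
\]
As $\kappa+2e>N$, this is a contradiction.

\emph{Case $\kappa\ge N$.} Now all $a_i$ have order at least $N$. Let $I$ be the
set of indices with $\ord(a_i-h)=N$. It is nonempty because
$F=\sum\lambda_i(a_i-h)$. For $i\in I$, \eqref{eq:gain} gives $\ord r_i=1$. So
exactly one irreducible factor of $a_i$ vanishes at $\omega$, and it has order
one. Thus $\ini a_i$ is a power of a linear form $\mu_i$.

If $\kappa>N$, then $\ini a_i=\ini(a_i-h)$ for $i\in I$. By
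Lemma~\ref{lem:star}(b), $\mu_i$ vanishes on all $\Lambda_{rs}$, contrary to
Lemma~\ref{lem:star}(a). So $\kappa=N$, and by~\eqref{eq:additive} every $a_i$
has order exactly $N$. We obtain
\[
\ini a_i=\mu_i^N\quad(i\in I),\qquad\ini a_i=\ini h\quad(i\notin I).
\]
The second identity in~\eqref{eq:additive} becomes
\[
\Bigl(\sum_{i\in I}\lambda_i\Bigr)v_\pi(\ini h)
=\sum_{i\in I}\lambda_iv_\pi(\mu_i^N).
\]
So every irreducible factor of $\ini h$ is proportional to some $\mu_i$. It
follows that
\[
\ini F=\sum_{i\in I}\lambda_i(\mu_i^N-\ini h)
\]
is a polynomial in the $\mu_i$. By Lemma~\ref{lem:star}(e), the $\mu_i$ have no
common zero other than $0$, so three of them are linearly independent. On the
other hand, each $\mu_i^N-\ini h=\ini(a_i-h)$ with $i\in I$ vanishes on all
$\Lambda_{rs}$. This contradicts Lemma~\ref{lem:fermat}.
\end{proof}

\subsection{The incompleteness theorem}

Let $\cU_{n,N}$ be the family consisting of
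\begin{itemize}
\item all inequalities in fewer than $n$ variables, of any degree, and
\item all inequalities in $k$ variables of degree at most $D$, for every pair
$k\ge1$, $D\ge2$ with $\rho(k,D)<N$.
\end{itemize}
Every finite family of inequalities is contained in $\cU_{n,N}$ once $N$ is large.

\begin{thm}[No finite basis]\label{thm:main}
Let $n\ge3$ and $N\ge\max\{n,7\}$. The nonnegative polynomial $f_{n,N}$ does
not belong to $\Tgm(\cU_{n,N})$.

More generally, suppose that $\{g_1>0,\dots,g_s>0\}$ meets $Z$, and let $u\in A$
satisfy $u(\omega)\ne0$. Then $uf_{n,N}\notin\Tgm(\cU_{n,N};\mathbf g)$.
\end{thm}

\begin{proof}
Take $\Omega=\{g_1>0,\dots,g_s>0\}$ and $\nu=N+1$. If an application of (S)
led out of $G_{N+1}$, Lemma~\ref{lem:subst} would give both $k\ge n$ and
$(N-1)\rho/(\rho-1)\le N$. The latter means $\rho\ge N$. So $G_{N+1}$ is closed
under (S) for the family $\cU_{n,N}$.

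Squares, sums and products are instances of (S) in at most two variables, and
$2<n$. The $g_j$ are positive on $\Omega$, so they lie outside $J$ and belong to
$G_{N+1}$. Closure under (GM) is Lemma~\ref{lem:gm}. Hence
$\Tgm(\cU_{n,N};\mathbf g)\subseteq G_{N+1}$. But $uf_{n,N}$ lies in $J$ and has
order $N$, by Lemma~\ref{lem:star}(c).
\end{proof}

The same invariant bounds denominators from below. For bounds of this kind in
the case of sums of squares, see~\cite{BSV}.

\begin{thm}[Growth of denominators]\label{thm:denominators}
Let $k,D\ge2$ and $\rho=\rho(k,D)$. Let $\cU$ be the family of all inequalities
in at most $k$ variables of degree at most $D$. If $u\ne0$ and
$uf_{3,N}\in T(\cU)$, then
\[
\deg u\ge\frac{N-\rho}{\rho-1},\qquad\text{while}\quad\deg f_{3,N}\le4N.
\]
\end{thm}

\begin{proof}
Take $\Omega=\reals^3$ and $\nu=(N-1)\rho/(\rho-1)$. By adding dummy variables,
we may regard each member of $\cU$ as an inequality in exactly $k$ variables.
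Condition~\eqref{eq:order} cannot hold, so $G_\nu$ is closed under (S). This
includes squares, sums and products, so $T(\cU)\subseteq G_\nu$. Since
$uf_{3,N}\in J$, we get $\deg u\ge\ord u\ge\nu-N$.
\end{proof}

\section{universal inequalities}\label{sec:universal}

We turn to the results showing that the hypotheses of Theorem~\ref{thm:main}
are needed.

\subsection{Quartics suffice}

Replacing monomials by new variables is a classical way to lower degrees. The
difficulty is to keep the result nonnegative away from the variety of
monomials. We do this with a multiplier term and a penalty term, in the manner
of an augmented Lagrangian.

\begin{thm}[Quartics are universal]\label{thm:quartic}
For every nonnegative $f\in A$ there are a globally nonnegative polynomial $U$
of degree at most $4$ and monomials $m_1,\dots,m_k$ with $f=U(m_1,\dots,m_k)$.
\end{thm}

\begin{proof}
We may assume that $d=\deg f>4$. Introduce a variable $Y_\alpha$ for each
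nonzero exponent vector $\alpha$, and put $Y_0=1$. Identify $Y_\alpha$ with
$X^\alpha$ when $|\alpha|=1$. Let
\[
e_{\alpha,\beta}=Y_{\alpha+\beta}-Y_\alpha Y_\beta .
\]
Let $I$ be the ideal of $\reals[Y_\alpha:|\alpha|\le d]$ generated by the
$e_{\alpha,\beta}$ with $|\alpha+\beta|\le d$.

For $|\alpha|\le d$, choose a chain $0=\alpha_0,\dots,\alpha_s=\alpha$ whose
steps $\delta_i=\alpha_i-\alpha_{i-1}$ are standard basis vectors. Telescoping
gives
\[
X^\alpha=Y_\alpha-\sum_{i=1}^sX^{\alpha-\alpha_i}\,e_{\alpha_{i-1},\delta_i}.
\]
In particular $X^\alpha\equiv Y_\alpha$ modulo $I$. Replacing each
$X^{\alpha-\alpha_i}$ by $Y_{\alpha-\alpha_i}$ therefore changes the right side
by an element of $I^2$. Hence there is a polynomial $V$ of degree at most $3$
in the $Y_\alpha$, $|\alpha|\le d$, with $V-f(X)\in I^2$.

At a real point $y$, put
\[
R=\max_{|\alpha|\le d}|y_\alpha|\ge1,\qquad
\eta=\max_{|\alpha+\beta|\le d}|e_{\alpha,\beta}(y)|.
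\]
Since $f\ge0$, there are a constant $C>0$ and an integer $K\ge1$, both
independent of $y$, such that
\begin{equation}\label{eq:V}
|V(y)|\le CR^3,\qquad V(y)\ge-CR^{2K}\eta^2.
\end{equation}
Let $M=(K+2)d$ and $\theta=\max_{|\alpha+\beta|\le M}|e_{\alpha,\beta}(y)|$. We
claim that $V(y)\ge-C'\theta^2$ for a constant $C'$. If $R\le2$, this follows
from the second estimate in~\eqref{eq:V}. If $\theta\ge R^2/4$, it follows from
the first.

Suppose that $R>2$ and $\theta<R^2/4$. Choose $\zeta$ with $|\zeta|\le d$ and
$|y_\zeta|=R$. By induction, for $2\le j\le K+1$,
\[
|y_{j\zeta}-y_\zeta^j|\le\theta(1+R+\dots+R^{j-2})\le R^j/2.
\]
So $\gamma=(K+1)\zeta$ satisfies $|y_\gamma|\ge R^{K+1}/2$. For
$|\alpha+\beta|\le d$ we have the identity
\[
Y_\gamma\,e_{\alpha,\beta}
=e_{\gamma+\alpha,\beta}+Y_\beta\,e_{\gamma,\alpha}-e_{\gamma,\alpha+\beta}.
\]
It gives $\eta\le6\theta R^{-K}$. Thus $V(y)\ge-36C\theta^2$, and the claim is
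proved.

The polynomial $U=V+C'\sum_{|\alpha+\beta|\le M}e_{\alpha,\beta}^2$ is
therefore nonnegative. It has degree at most $4$, and it becomes $f$ under
$Y_\alpha\mapsto X^\alpha$.
\end{proof}

\subsection{Two variables}

The nonnegative polynomials in one variable are exactly the substitution
instances of $Y_1^2+Y_2^2$. To find an analogue in the plane, we use three
published results.

\begin{itemize}
\item A nonnegative real analytic germ in two variables is a sum of two squares
of analytic germs (Bochnak--Risler~\cite{BR}).
\item An ideal of height two in $\reals[X_1,X_2]$ that is locally generated by
two elements is generated by two elements (Serre~\cite{Ser}, using the freeness
of projective modules over this ring~\cite{Ses}).
\item There is an integer $s$ such that $-1$ is a sum of $s$ squares in every
finitely generated $\reals$-algebra of dimension two without real points
(Mah\'e~\cite{Mah}).
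\end{itemize}

\begin{lemma}\label{lem:binary}
Every nonnegative $f\in A=\reals[X_1,X_2]$ can be written as
\[
f=az_1^2+2bz_1z_2+cz_2^2,
\]
where $a,b,c,z_1,z_2\in A$, and $a>0$ and $ac-b^2>0$ on $\reals^2$.
\end{lemma}

\begin{proof}
The case $f=0$ is trivial, and a square factor of $f$ can be absorbed into
$z_1,z_2$. So let $f$ be squarefree. Then $f$ and its partial derivatives have
finitely many common complex zeros, and these include the set $Z_f$ of real
zeros of $f$. If $Z_f$ is empty, take $(a,b,c,z_1,z_2)=(f,0,1,1,0)$.

Otherwise, for $x\in Z_f$, write $f=u_x^2+v_x^2$ in the ring $\mathcal O_x$ of
analytic germs. The proper ideal $(u_x,v_x)$ contains $f$ and its partial
derivatives, so it contains a power of the maximal ideal. Hence there is an
ideal $I\subset A$, whose complex zero set is $Z_f$, with
$I\mathcal O_x=(u_x,v_x)$ for all $x\in Z_f$. By faithful flatness, $I$ is
locally generated by two elements and $f\in I^2$. So $I=(z_1,z_2)$, and
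$f=z^{\mathsf T}Bz$ for a symmetric matrix $B\in A^{2\times2}$.

Let $x\in Z_f$. Two minimal systems of generators of $I\mathcal O_x$ differ by
an invertible matrix, so $(u_x,v_x)^{\mathsf T}=Cz$ with
$C\in\mathrm{GL}_2(\mathcal O_x)$. Then
$z^{\mathsf T}(B-C^{\mathsf T}C)z=0$. Since $z_1,z_2$ is a regular sequence in
$\mathcal O_x$, the entries of $B-C^{\mathsf T}C$ lie in $I\mathcal O_x$. Thus
$B(x)$ is positive definite.

It follows that $f>0$ on the closed set $\{\det B\le0\}$. By polynomial growth
there is an everywhere positive $\lambda\in A$ with $\lambda>-\det B/f$ on that
set. Put $w=(z_2,-z_1)^{\mathsf T}$ and $B'=B+\lambda ww^{\mathsf T}$. Then
\[
z^{\mathsf T}B'z=f,\qquad\det B'=\det B+\lambda f>0\quad\text{on }\reals^2.
\]
So $B'$ is definite everywhere. It is positive definite on $Z_f$, and hence
everywhere by connectedness.
\end{proof}

\begin{thm}[One inequality for the plane]\label{thm:plane}
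There is a nonnegative quartic $U\in\reals[Y_1,\dots,Y_k]$ such that
\[
\{f\in\reals[X_1,X_2]\mid f\ge0\text{ on }\reals^2\}
=\{U(L)\mid L\in\reals[X_1,X_2]^k\}.
\]
\end{thm}

\begin{proof}
Let $s$ be Mah\'e's constant. Take variables $a,b,c,z_1,z_2$ and four $s$-tuples
of variables $u,v,u',v'$. Put
\[
e=1+|u|^2-a|v|^2,\qquad e'=1+|u'|^2-(ac-b^2)|v'|^2,
\]
\[
U_1=az_1^2+2bz_1z_2+cz_2^2+(e^2+e'^2)(1+a^2+b^2+c^2)(z_1^2+z_2^2).
\]
If $a>0$ and $ac-b^2>0$, then clearly $U_1\ge0$. Otherwise $e\ge1$ or $e'\ge1$,
and $U_1\ge0$ because
\[
|az_1^2+2bz_1z_2+cz_2^2|\le(1+a^2+b^2+c^2)(z_1^2+z_2^2).
\]

Given a nonnegative $f$, choose $a,b,c,z_1,z_2\in A$ by
Lemma~\ref{lem:binary}. The algebra $A[t]/(t^2+a)$ has dimension two and no
real points. So $-1=\sum_{j=1}^s(u_j+tv_j)^2$ in it, for some $u_j,v_j\in A$.
Comparing coefficients of $1$ gives $e=0$. In the same way we choose $u',v'$
with $e'=0$. This substitution turns $U_1$ into $f$. Finally, apply
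Theorem~\ref{thm:quartic} to $U_1$.
\end{proof}

The completeness of the mean inequalities in the plane is a quick consequence
of a theorem of Scheiderer.

\begin{prop}\label{prop:plane-means}
Every nonnegative $f\in A=\reals[X_1,X_2]$ lies in $\Tgm(\emptyset)$.
\end{prop}

\begin{proof}
The set $\mathfrak a=\{u\in A\mid u^2f\in\Tgm(\emptyset)\}$ is closed under
multiplication by $A$. It is also closed under addition: apply (GM) to $u^2f$
and $v^2f$, with equal weights and $h=-uvf$. So $\mathfrak a$ is an ideal.
By~\cite[Theorem~4.8]{Sch01}, a positive semidefinite element of a
two-dimensional regular local ring containing $\frac12$ is a sum of squares.
Hence no maximal ideal contains $\mathfrak a$, and $1\in\mathfrak a$.
\end{proof}

\subsection{Bounded degree and dimension}

For curves, the next lemma is due to Scheiderer~\cite{Sch00}.

\begin{lemma}\label{lem:extension}
Let $V\subseteq\mathbb A^m_{\reals}$ be a smooth closed subvariety, and let
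$F\in\reals[Y]$ be nonnegative on $V(\reals)$. Then some globally nonnegative
$U\in\reals[Y]$ agrees with $F$ on $V(\reals)$.
\end{lemma}

\begin{proof}
Let $I=(h_1,\dots,h_r)$ be the ideal of $V$. Put $H=\sum h_j^2$ and
$F_-=\max\{-F,0\}$. Since $F_-$ vanishes wherever $H$ does, the \L ojasiewicz
inequality \cite[Theorem~2.6.6]{BCR} and polynomial growth give
$F_-^M\le W_1H$ on $\reals^m$, for an integer $M\ge1$ and a polynomial
$W_1\ge0$.

By smoothness, $\reals[Y]/I^M\to\reals[Y]/I$ has a section as a map of
$\reals$-algebras. So there is a polynomial map $\pi$ with
$\pi_i\equiv Y_i$ modulo $I$ and $h_j\circ\pi\in I^M$. Then
$H\circ\pi\le W_2H^M$, and consequently $F_-\circ\pi\le W_3H$, for suitable
polynomials $W_2,W_3$. Take $U=F\circ\pi+W_3H$.
\end{proof}

\begin{prop}\label{prop:bounded}
For finite $n$ and $d$ there is a globally nonnegative polynomial $U(X,C)$ such
that every nonnegative $f\in A$ of degree at most $2d$ equals $U(X,c)$ for some
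real vector $c$.
\end{prop}

\begin{proof}
The coefficient vectors of these $f$ form a semialgebraic set. Such a set is a
finite union of projections of real algebraic sets, as one sees by replacing
each condition $g>0$ by $gy^2=1$. Every affine variety is a finite union of
smooth affine locally closed subvarieties. So there are finitely many smooth
affine varieties $V_j$ and polynomials $F_j$ such that the $f$ in question are
exactly the $F_j(X,c)$ with $c\in V_j(\reals)$.

Embed each $V_j$ as a closed subvariety of an affine space. By
Lemma~\ref{lem:extension}, $F_j$ extends from $\mathbb A^n\times V_j$ to a
globally nonnegative $U_j$. Take $U=\sum_jt_j^2U_j$, where the $t_j$ are further
parameters.
\end{proof}

\section{application to positivity certificates}\label{sec:appl}

\subsection{A Hilbert-type classification}

For $n,d\in\{1,2,\dots,\infty\}$, let $\mathcal P_{n,\le2d}$ be the class of
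nonnegative polynomials in at most $n$ variables of degree at most $2d$. The
value $\infty$ means that no bound is imposed.

\begin{thm}[Classification]\label{thm:classification}
The class $\mathcal P_{n,\le2d}$ has a finite basis if and only if $n\le2$, or
$d=1$, or both $n$ and $d$ are finite. In these cases one inequality suffices.
In the other cases no finite family suffices, even with rule {\rm(GM)}.
\end{thm}

\begin{proof}
Nonnegative quadratics are sums of squares. The other positive cases are
Theorem~\ref{thm:plane} and Proposition~\ref{prop:bounded}.

Let $\cU$ be finite, and choose $N\ge7$ with $\cU\subseteq\cU_{3,N}$. Then
$f_{3,N}\notin\Tgm(\cU)$ by Theorem~\ref{thm:main}. By stability under
substitution, this remains true in more variables, which settles $n\ge3$,
$d=\infty$. By Theorem~\ref{thm:quartic}, $f_{3,N}$ is a substitution instance
of a nonnegative quartic. That quartic cannot lie in $\Tgm(\cU)$ either, which
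settles $n=\infty$, $d\ge2$.
\end{proof}

The last argument also applies to $f_{n,N}$ with $n>k$, and gives the following.

\begin{crl}\label{crl:arity}
For every $k$, some nonnegative quartic cannot be derived from the mean
inequalities together with all inequalities in at most $k$ variables.
\end{crl}

\subsection{Constraints and prescribed denominators}

The Positivstellensatz of \cite{GK} represents strictly positive polynomials.
An exact certificate in optimization must instead represent $f-\min_Sf$, which
has zeros. No finite enlargement of the stock achieves this for all $f$.

\begin{crl}\label{crl:constraints}
Let $n\ge3$, and suppose that $S$ has nonempty interior. Let $\cU$ be a finite
family of inequalities, and let $0\ne u\in A$. Then there is a globally
nonnegative $f\in A$ with $\min_Sf=0$ such that
$u^mf\notin\Tgm(\cU;\mathbf g)$ for all $m\ge0$.
\end{crl}

\begin{proof}
Choose $N\ge\max\{n,7\}$ with $\cU\subseteq\cU_{n,N}$, and a point $x\in Z$. As
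the $g_j$ are nonzero, the vectors $b\in\reals^n$ with all $g_j(x+b)>0$ form a
nonempty open set. One of them satisfies $u(\omega+b)\ne0$. Apply
Theorem~\ref{thm:main} to the $g_j(X+b)$ and to $u(X+b)^m$, and take
$f=f_{n,N}(X-b)$.
\end{proof}

\subsection{Forms}

With one more variable, the obstruction appears at a real point.

\begin{crl}\label{crl:forms}
For $N\ge7$, let $F_N=X_0^{4N}f_{3,N}(X_1/X_0,X_2/X_0,X_3/X_0)$. This is a
nonnegative form of degree $4N$, and $uF_N\notin\Tgm(\cU_{3,N})$ for every
$u\in\reals[X_0,\dots,X_3]$ with $u(0)\ne0$.
\end{crl}

\begin{proof}
The first assertion follows from Proposition~\ref{prop:f}. The substitution
$(X_0,X)\mapsto(\varepsilon,\varepsilon X)$ sends $uF_N$ to
$\varepsilon^{4N}u(\varepsilon,\varepsilon X)f_{3,N}$. For small
$\varepsilon>0$ we have $u(\varepsilon,\varepsilon\omega)\ne0$, so
Theorem~\ref{thm:main} applies.
\end{proof}

\begin{rem}
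In four variables, then, a finite stock remains incomplete even if arbitrary
strictly positive denominators are allowed. Also, setting $X_0=1$ shows that
$X_0^{2j}F_7\notin\Tgm(\emptyset)$ for all $j\ge0$. With the convention of
Remark~\ref{rem:literal}, the mean polynomial cone $\mathcal M_{n,2d}$
of~\cite{GK} is therefore a proper subcone of the cone of nonnegative forms
whenever $n\ge4$ and $2d\ge28$. This holds at every product depth and for
arguments of any degree.
\end{rem}

\subsection{Future directions}

\begin{enumerate}
\item \textit{Ternary forms.} Do the nonnegative ternary forms have a finite
basis? The substitutions in Theorem~\ref{thm:plane} do not respect degrees, and
the forms in Corollary~\ref{crl:forms} have four variables, so neither result
decides this.

\item \textit{The least degree.} What is the least degree of a nonnegative
polynomial in three variables outside $\Tgm(\emptyset)$? Our examples give the
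upper bound $28$.

\item \textit{The size of a universal inequality.} How few variables can the
polynomial $U$ of Theorem~\ref{thm:plane} have?
\end{enumerate}

\end{document}
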